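\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Short Proofs of Sufficient Conditions for Optimal Replication in Edge
Systems with Shifted Exponential Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge system that replicates jobs finishes each of them sooner, but it admits
fewer at a time and passes the rest to the cloud. For a system with Poisson
arrivals, shifted exponential service, equal groups of workers, and no waiting
room, Peng and Soljanin showed that blocking is least likely without
replication. They also gave sufficient conditions under which no replication,
or full replication, minimizes the average system time. This paper gives a
short, self-contained proof of these results with the same constants. The
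blocking result follows from a one-line induction on the Erlang recursion. Each
optimality condition then takes one chain of inequalities, because the time
saved relative to the cloud is the product of an increasing and a decreasing
factor. The argument also widens both conditions.
\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{dge} systems serve nearby users with a small pool of workers.
Running a job on several workers protects it against stragglers, but those
workers are then unavailable to other jobs. A job that finds no free workers
goes to the cloud, which is usually slower. The replication factor must
therefore balance computing time against blocking.

Peng and Soljanin \cite{PS} studied this choice in an Erlang loss model. Their
primary metric is the average system time. Their main result on it
\cite[Thm.~2]{PS} says that, for shifted exponential service, no replication is
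optimal if the cloud is slow enough, and full replication is optimal if the
cloud time is moderate and traffic is light. It rests on the monotonicity of
the blocking probability \cite[Thm.~1]{PS}, which they prove by expanding two
Erlang formulas into sums of products and comparing them factor by factor. They
then compute a break-even cloud time against each competing replication factor
and bound the resulting fractions. We know of no other proof of their main
result.

The monotonicity has classical roots. For exponential service it says that
Erlang's loss function $B(c,a)$ decreases when the number of servers $c$ and
the load $a$ grow in proportion; see Smith and Whitt \cite{SW}. The standard
analytic proof, usually credited to P.~J.~Burke, uses the representation
$1/B(c,a)=\int_0^\infty e^{-u}(1+u/a)^c\,du$. Harel \cite{Harel} studies
convexity under the same scaling. The recursion that we use is standard (see,
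e.g., \cite{Tuenter}), and induction on it is a textbook way to show that $B$
increases with the load \cite[Sec.~8.6]{Zuk}. Evaluating a queue by the net
benefit to its admitted customers is also an old idea; see Naor \cite{Naor}.

Theorems~\ref{thm:block}--\ref{thm:large} below are due to Peng and Soljanin
and keep their numbering. Our contribution lies in the proofs.
\begin{enumerate}[leftmargin=*]
\item We prove the blocking result by an induction that compares a single pair
of ratios. It needs no expansion into products, no integral, and no separate
monotonicity in the load.

\item We prove the main result by maximizing the time saved relative to the
cloud. One bound then covers all competing replication factors, and no
break-even times are computed. The case of full replication no longer depends
on the blocking result.

\item The same steps give wider sufficient conditions, the blocking comparison
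for Pareto service with finite mean, and the limit for many workers when the
mean cloud time is at least the shift of the service time.
\end{enumerate}

Sections~\ref{sec:model} and~\ref{sec:formulas} give the model and its
formulas. Section~\ref{sec:block} treats the blocking probability, and
Section~\ref{sec:time} proves the main result. Section~\ref{sec:param}
considers other parameter ranges, and Section~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}

We use the model of \cite{PS}. There are $N\ge2$ workers, divided into $c$
groups of $m$ workers each. Thus $N=mc$, and we call $c$ and $m$
\emph{feasible} when they divide $N$. Jobs arrive in a Poisson process of rate
$\lambda>0$. A job that finds an idle group runs on all $m$ of its workers and
releases the group when the first copy finishes. A job that finds no idle group
is blocked. It goes to the cloud, where its mean completion time is $T$.

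The copies have independent service times. Except in
Section~\ref{sec:pareto}, each is shifted exponential: a constant $\Delta\ge0$
plus an exponential variable of rate $\mu>0$.

\section{Problem Statement and Formulas}
\label{sec:formulas}

The minimum of $m$ independent exponential variables of rate $\mu$ has rate
$m\mu$. The mean job-computing time and the offered load are therefore
\begin{equation}
\label{eq:load}
t_c=\Delta+\frac{c}{N\mu},\qquad a_c=\lambda t_c .
\end{equation}
The groups form an M/G/$c$/$c$ queue. As in \cite{PS}, the job-blocking
probability is given by Erlang's formula,
\begin{equation}
\label{eq:erlang}
P_c=B(c,a_c),\qquad B(c,a)=\frac{a^c/c!}{\sum_{j=0}^{c}a^j/j!}.
\end{equation}
These expressions define $P_c$ for every integer $1\le c\le N$, feasible or
not. Write $q_c=1-P_c\in(0,1)$ for the admission probability. The problem is to
find a feasible $c$ that minimizes the \emph{average system time}
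\begin{equation}
\label{eq:sys}
S_c=q_c\,t_c+P_c\,T .
\end{equation}
In the notation of \cite{PS}, $P_c=P_b(c)$, $T=\mathbb E[T_{\rm cl}]$, and
$S_c=\mathbb E[T_{\rm sys}(c)]$. We do not need to assume $a_c\le c$.

Let $R(c,a)=1/B(c,a)$. Separating the term $j=c$ in \eqref{eq:erlang} gives the
Erlang recursion
\begin{equation}
\label{eq:rec}
R(0,a)=1,\qquad R(c,a)=1+\frac ca\,R(c-1,a).
\end{equation}

\section{Job-Blocking Probability}
\label{sec:block}

Suppose that we add $k$ servers and $\delta$ units of load to a loss system.
The next lemma says that blocking falls if the added load per added server is
at most the original load per server.

\begin{lemma}
\label{lem:add}
Let $a>0$ and $\delta\ge0$, and let $k\ge1$ and $c\ge0$ be integers. If
$c\delta\le ka$, then $B(c+k,a+\delta)<B(c,a)$.
\end{lemma}

\begin{proof}
Fix $a,\delta,k$ and induct on $c$. For $c=0$ we have
$B(k,a+\delta)<1=B(0,a)$. For $c\ge1$, the hypothesis also holds for $c-1$, and
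it says that $\frac{c+k}{a+\delta}\ge\frac ca$. Hence
\begin{align*}
R(c+k,a+\delta)&=1+\frac{c+k}{a+\delta}\,R(c-1+k,a+\delta)\\
&>1+\frac ca\,R(c-1,a)=R(c,a).\qedhere
\end{align*}
\end{proof}

Unrolling this induction recovers a termwise comparison like the one in
\cite{PS}. Holding the two loads fixed during the induction is what makes the
expansion unnecessary.

\subsection{Shifted Exponential Service Time}

\begin{theorem}
\label{thm:block}
For Poisson arrivals and shifted exponential service, $P_1>P_2>\dots>P_N$. In
particular, the job-blocking probability is smallest at $m=1$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:add} with $k=1$, $a=a_c$, and $\delta=\lambda/(N\mu)$. By
\eqref{eq:load}, $a+\delta=a_{c+1}$ and $c\delta=a-\lambda\Delta\le a$.
\end{proof}

Thus the shorter computing time under replication never makes up for the loss
of groups, as far as blocking is concerned.

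\subsection{Pareto Service Time}
\label{sec:pareto}

This subsection is not needed for the main result. Here each copy has a Pareto
service time with scale $\beta>0$ and tail index $\alpha>1$. The minimum of $m$
copies is Pareto with tail index $m\alpha$, so the load in \eqref{eq:erlang}
becomes $a_c=\lambda\beta\alpha N/(\alpha N-c)$. We recover
\cite[Lemma~1]{PS} in the following form.

\begin{lemma}
\label{lem:pareto}
For Poisson arrivals and Pareto service with $\alpha>1$, the job-blocking
probability is strictly increasing over feasible $m\ge2$. If $\alpha\ge3/2$, it
is strictly increasing over all feasible $m$.
\end{lemma}

\begin{proof}
Let $c<d$ divide $N$, and take $k=d-c$, $a=a_c$, and $\delta=a_d-a_c>0$.
Lemma~\ref{lem:add} gives $P_d<P_c$ if $ca_d\le da_c$. This condition reads
$c(\alpha N-c)\le d(\alpha N-d)$, that is, $c+d\le\alpha N$. We always have
$c+d\le3N/2$, and $c+d\le N$ when $d<N$.
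\end{proof}

\section{Average System Time}
\label{sec:time}

We return to shifted exponential service and prove the main result.

\begin{theorem}
\label{thm:main}
Assume Poisson arrivals and shifted exponential service, and let
$h=\lfloor N/2\rfloor$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The choice $m=1$ minimizes the average system time over all feasible $m$
if
\begin{equation}
\label{eq:slow}
T\ge\Delta+\frac1\mu\cdot
\frac{1-\frac1N-P_N+\frac{P_1}{N}}{P_h-P_N}.
\end{equation}
\item The choice $m=N$ minimizes it if
$\Delta+\frac1{N\mu}<T<\Delta+\frac1\mu$ and
\begin{equation}
\label{eq:light}
\lambda\le\frac{N\mu}{(N-2)(\Delta N\mu+1)}.
\end{equation}
For $N=2$, condition \eqref{eq:light} imposes no restriction.
\end{enumerate}
\end{theorem}

\begin{proof}
Relative to the cloud, an admitted job saves $T-t_c$ on average, and a blocked
job saves nothing. Put $x=N\mu(T-\Delta)$. By \eqref{eq:load} and
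\eqref{eq:sys}, minimizing $S_c$ means maximizing the scaled saving
\begin{equation}
\label{eq:gain}
G_c=N\mu\,(T-S_c)=q_c\,(x-c).
\end{equation}

(a) By Theorem~\ref{thm:block}, $q_c$ is strictly increasing. So
\eqref{eq:slow} reads $x(q_N-q_h)\ge Nq_N-q_1$, and in particular $x>0$. Every
feasible $c<N$ satisfies $1\le c\le h$, and therefore
\[
G_c=q_cx-cq_c\le q_hx-q_1\le q_N(x-N)=G_N .
\]

(b) The hypotheses read $1<x<N$ and $(N-2)a_1\le1$. They give $(x-2)a_1\le1$,
that is, $(x-2)(1+a_1)\le x-1$. Since $q_1=1/(1+a_1)$, every $c\ge2$ satisfies
\[
G_c\le\max\{0,\,x-2\}\le\frac{x-1}{1+a_1}=G_1 .\qedhere
\]
\end{proof}

The proof explains the constant in \eqref{eq:light}. Under the hypotheses of
(b), a single group does at least as well as two or more groups would do even
if they never blocked a job. This is why (b) uses no property of
$P_2,\dots,P_N$ except that they are probabilities.

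\section{Average System Time for Other Parameter Ranges}
\label{sec:param}

\subsection{Cloud Time and Job Arrival Rate}

The product \eqref{eq:gain} gives more than Theorem~\ref{thm:main} states.
First, part (a) remains true if $P_1$ in \eqref{eq:slow} is replaced by $P_h$,
which strictly lowers the threshold when $N\ge4$. Indeed, the condition then
reads $x(q_N-q_h)\ge Nq_N-q_h$. It implies $x\ge1$, so for $c\le h$,
\[
G_c\le q_c(x-1)\le q_h(x-1)\le q_N(x-N)=G_N .
\]

Second, the proof of (b) needs only $x\ge1$ and $(x-2)a_1\le1$. Hence, for
every arrival rate, full replication is optimal whenever
\[
\Delta+\frac1{N\mu}\le T\le
\Delta+\frac2{N\mu}+\frac1{\lambda(\Delta N\mu+1)} .
\]
When \eqref{eq:light} is strict, this interval extends beyond $\Delta+1/\mu$.

\subsection{Number of Workers}

Finally, let $N=mc$ grow while $\lambda,\mu,\Delta$, and $T$ stay fixed. The
model of \cite{PS} regards the cloud as slower than the edge. We make this
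assumption explicit as $T\ge\Delta$.

\begin{theorem}
\label{thm:large}
Assume Poisson arrivals, shifted exponential service, and $T\ge\Delta$. The
average system time always exceeds $\Delta$, and it tends to $\Delta$ if both
$m$ and $c$ tend to infinity. If $T>\Delta>0$, it tends to $\Delta$ only in
that case.
\end{theorem}

\begin{proof}
Let $A=\lambda(\Delta+1/\mu)$, so that $\lambda\Delta\le a_c\le A$. By
\eqref{eq:sys},
\[
S_c-\Delta=\frac{1-P_c}{m\mu}+P_c\,(T-\Delta).
\]
The first term is positive and the second is nonnegative. By \eqref{eq:rec},
$P_c\le a_c/c\le A/c$, so both terms vanish as $m,c\to\infty$.

Conversely, let $T>\Delta>0$ and $S_c\to\Delta$. The second term forces
$P_c\to0$, and the first then forces $m\to\infty$. By \eqref{eq:erlang},
$P_c\ge e^{-A}(\lambda\Delta)^c/c!$, so $c\to\infty$ as well.
\end{proof}

When $T>\Delta>0$, a growing system must therefore increase both the size and
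the number of its groups to approach $\Delta$.

\section{Conclusion and Future Directions}
\label{sec:concl}

The three theorems of \cite{PS} on shifted exponential service have short
elementary proofs. For the main one, the whole argument consists of the
induction in Lemma~\ref{lem:add}, the factorization \eqref{eq:gain}, and one
chain of inequalities for each condition.

The conditions in Theorem~\ref{thm:main} are sufficient, and they concern only
$m=1$ and $m=N$. We have not located the optimum between these extremes, nor
have we revisited the average system time for Pareto service. The saving
$q_c(T-t_c)$ has the same product form for any service distribution with finite
mean, so it is a natural starting point for both questions.

\end{document}
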